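# Conjugate gradient methods with nonnegative parameters cannot attain the optimal convex rate under any line search

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid conjugate gradient methods are designed by choosing a formula for $\beta_k$ together with a line search for $\alpha_k$. This paper proves a limit on all such designs with $\beta_k\ge0$. The setting is convex functions with Lipschitz gradient, where the optimal first-order rate is $O(k^{-2})$. Let $\varepsilon=10^{-13}$.

There is one such function on a Hilbert space, with a minimizer, and one starting point, for which no sequences $\alpha_k,\beta_k\ge0$ give the rate $O(k^{-2+\varepsilon})$. For every large $N$ there is also a finite-dimensional example on which every such run that stays in the initial level set has error at least $L\|x_1-x^*\|^2N^{-2+\varepsilon}$ after $N$ steps.

The coefficients may be chosen with complete knowledge of the function. Negative parameters and strongly convex functions are not covered.

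**Keywords:** Conjugate gradient, Line search, Heavy-ball method, Convex optimization, Lower bound

## Background

### The conjugate gradient method

Let $f$ be convex with an $L$-Lipschitz gradient, a minimizer $x^*$ and minimum value $f^*$. With $g_k=\nabla f(x_k)$, a conjugate gradient method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1}$$

On convex quadratics, (1) can achieve $f(x_k)-f^*=O(k^{-2})$. On general smooth convex functions this rate is optimal, and it is achieved by methods of a different form (Nemirovski and Yudin 1983; Nesterov 1983). The question here is whether some formula and some line search make (1) achieve it.

### Selection of the parameter $\beta_k$

Much of the convergence theory concerns nonnegative parameters. Examples are the FR formula (Fletcher and Reeves 1964), the DY formula under Wolfe steps (Dai and Yuan 1999) and the truncated PRP and HS formulas (Gilbert and Nocedal 1992).

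Xu and Kong (2016) use $a_1\beta_k^{DY}+a_2\beta_k^{HS}$ and $a_1\beta_k^{FR}+a_2\beta_k^{PRP}$ with a restart test that keeps both nonnegative. Here no formula is assumed, only $\beta_k\ge0$.

### Selection of step size

Xu and Kong also redesign the Wolfe conditions to suit each formula. To allow for every such redesign, I assume only $\alpha_k\ge0$. This includes exact, Wolfe, Armijo, nonmonotone and randomized searches. It also includes the heavy-ball method $x_{k+1}=x_k-a_kg_k+b_k(x_k-x_{k-1})$ with arbitrary adaptive $a_k>0$ and $b_k\ge0$.

### Earlier lower bounds

Nemirovski and Yudin (1983) and Das Gupta et al. (2023) give slow examples for FR and PRP with exact line search. Goujaud et al. (2023) and Fotopoulos et al. (2026) prove non-acceleration of the heavy-ball method with constant coefficients. Kuruzov et al. (2026) construct slow orbits for exact plane search.

I also recall 2026 preprints on coefficients chosen in advance. Ma and Chen, and Ma and Zhang, prove polynomial lower bounds for gradient descent and the heavy-ball method. He and Zhang obtain the rate $k^{-3/2}$ with randomized heavy-ball coefficients. I quote these three from memory and do not use them.

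In these lower bounds the function is built for a given rule or a given coefficient sequence. In Theorems 8 and 9 below, the function is fixed first and defeats all nonnegative sequences at once.

The proof treats (1) as a particle that receives kicks at discrete times. A fast method must have a long period with almost no friction. During that period, a particle bouncing between randomly placed walls gains speed, because the kicks are discrete.

This is a form of Fermi acceleration (Fermi 1949; Ulam 1961). The rearrangement argument in Lemma 4 is familiar in mechanics (Gardner 1963). Running many random instances side by side is in the spirit of Yao (1977).

## The iteration as a mechanical system

### Preliminaries

Fix $c=10^{-12}$. Let $P$ be a large integer, and put

$$\kappa=P^{1/c},\qquad N=P\sqrt\kappa .$$

The symbols $O$, $o$ and $\gtrsim$ refer to $P\to\infty$ and are uniform in the coefficients.

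Until Lemma 7, assume $\alpha_k,\beta_k>0$. Define

$$\lambda_1=1,\quad \lambda_k=\lambda_{k-1}/\beta_k,\quad t_1=0,\quad t_{k+1}=t_k+\alpha_k/\lambda_k,\quad m=\sum_{k\le N}\lambda_k\delta_{t_k}.$$

Let $X(t)$ be the piecewise linear path with $X(t_k)=x_k$. Its velocity on $(t_k,t_{k+1})$ is $\lambda_kd_k$. So (1) says that $X$ starts at rest and satisfies

$$X''=-\nabla f(X)\,m.\tag{2}$$

The flow of (2) is a composition of shears, so it preserves volume in position–velocity space. Shifting time does not change the iterates. Neither does multiplying all times by a constant and dividing all masses by it.

Put

$$\Lambda(t)=m((-\infty,t]),\qquad S(t)=\int_{-\infty}^t\Lambda .$$

Thus $S$ is the displacement under a constant gradient $-1$. Call the coefficients *fast* if $S(t_{N+1})\ge\kappa$.

Let $Q(t,z)$ solve $Q''=-zQ\,m$, starting at rest from $Q=1$. It is a polynomial in $z$ of degree at most $N$. Expansion in Legendre polynomials gives, for a polynomial $\pi$ of degree at most $d$,

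$$\max_{[0,1]}|\pi|\le(d+1)\|\pi\|_{L^2(0,1)},\qquad |\pi(-z)|\le(d+1)e^{2d\sqrt z}\|\pi\|_{L^2(0,1)}\quad(z\ge0).\tag{3}$$

### Test functions

A *test* is a random convex function $f$ on a Euclidean space, chosen independently of the coefficients, such that always:

- $\nabla f$ is 3-Lipschitz and $f(0)\le9\kappa$;
- $\min f=0$, attained at a point of norm at most $4\kappa$.

Every run starts at $0$. A test is *finite* if it has finitely many outcomes. A finite test *detects* fast coefficients if $\mathbb E f(X(t))\ge P\kappa$ for some $t$ with $\kappa/2\le S(t)\le\kappa$.

**Lemma 1**

(a) *For a finite test there is one convex function $\bar f$, with the properties listed above, such that $\bar f(\bar X(t))=\mathbb E f(X(t))$ for all coefficients and all $t$. Here $\bar X$ is the run on $\bar f$.*

(b) *Suppose a test is semialgebraic jointly in its argument and finitely many random parameters. Then there is a finite test whose expected value is at least $\mathbb E\min\{f(X(t)),\kappa^2\}-1$, for all coefficients and all $t\le t_{N+1}$.*

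*Proof* (a) If the outcome $f_i$ has probability $p_i>0$, take $\bar f(\bar X)=\sum_ip_if_i(\bar X_i/\sqrt{p_i})$. Then $\bar X_i/\sqrt{p_i}$ is the run on $f_i$ with the same coefficients.

(b) Each $X(t)$ is a convex combination of two consecutive iterates among the first $N+1$. So the events $\{f(X(t))>v\}$, indexed by the coefficients, $t$ and $v$, form a semialgebraic family. Such a family has finite Vapnik–Chervonenkis dimension (van den Dries 1998, Chapter 5).

Hence some finite sample reproduces all their probabilities to within $\kappa^{-2}$ (Vapnik and Chervonenkis 1971). Integrate over $0\le v\le\kappa^2$. ∎

Part (b) applies to the tests in Lemmas 3 and 6. For these it is enough to prove $\mathbb E\min\{f(X(t)),\kappa^2\}\ge2P\kappa$.

### An interval with little friction

Put $M=P^3$ and $\ell=\kappa/(2M)$.

**Lemma 2** *There is a finite test with the following property. Fast coefficients that it does not detect have a time interval on which $S$ increases by $\ell$, $S$ stays in $[\kappa/2,\kappa]$, and $\Lambda$ increases by a factor of at most $1.01$.*

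*Proof* Take $f(x)=z(x-\sqrt\kappa)^2/2$, where $z$ has the law of the Gauss quadrature rule on $[0,1]$ with $N+1$ nodes. Then
$$\mathbb Ef(X(t))=\frac\kappa2\int_0^1zQ(t,z)^2dz.$$

Define $a_i$ by $S(a_i)=\kappa/2+i\ell$ for $0\le i\le M$, and let $y(t)=Q(t,-1/\ell)$. If there is no detection, applying (3) to $zQ(a_M,z)$ gives
$$\log y(a_M)\le O(\log\kappa)+2(N+1)/\sqrt\ell=O(P^{5/2}).$$

The function $y$ is nondecreasing and at least $1$. If $\Lambda(a_{i+1})>1.01\Lambda(a_i)$, then for $t\ge a_{i+1}$,
$$y'(t)\ge y(a_i)\frac{\Lambda(t)-\Lambda(a_i)}\ell\ge \frac{y(a_i)\Lambda(t)}{101\,\ell}.$$
Integration gives $y(a_{i+2})\ge(1+1/101)y(a_i)$. If this held for every $i$, then $\log y(a_M)\gtrsim P^3$, a contradiction. ∎

Shift and rescale time so that this interval is $[0,T]$ and $\Lambda(0)=1$. Lemmas 3–6 assume the resulting situation.

**Assumption H** The measure $m$ has at most $N$ atoms, and
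$$\Lambda(0)=1,\qquad m((0,T])\le\tfrac1{100},\qquad \tfrac\kappa2\le S(0),\qquad S(T)=S(0)+\ell\le\kappa .$$
In particular, $\ell/1.01\le T\le\ell$.

## Collisions with a wall

### Preliminaries

Define
$$U_F(r)=\int_0^r\min\{\max(v,0),F\}\,dv,\qquad H_b(s)=U_1(b+1-s).$$
The function $U_F$ is a wall with maximal force $F$. The function $H_b$ has slope $-1$ up to $b$ and vanishes beyond $b+1$.

Let $b$ be uniform on $[0,\kappa]$. Given $b$, let $b'$ be uniform on $[b+1,b+1+\kappa]$. The event
$$\mathcal A=\{S(0)\le b\le S(0)+\ell/10\}$$
has probability $1/(20M)$.

On $\mathcal A$, the run $s_0(t)$ on $H_b$ equals $S(t)$ up to time $0$ and passes $b+1$ before time $T/5$. On $[T/5,T]$ it has constant speed $v_0\in[1,1.01]$. The time at which it reaches $b'$ has density $v_0/\kappa$ on that interval.

A *collision* with entry time $\sigma$ and entry speed $u>0$ is the solution of

$$r''=-U_F'(r)\,m,\qquad r(\sigma)=0,\qquad r'(\sigma)=u,\tag{4}$$

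up to its next zero. Write its exit speed as $\rho u$. By scaling, $\rho=\rho(\sigma,\Phi)$ with $\Phi=F/u$. By concavity of $r$, we have $\rho>0$.

### Duration of a collision

**Lemma 3** *Let $P^{100}\le Z\le\kappa^{1/100}$ and $D=\kappa/Z$. There is a finite test such that, if it does not detect the coefficients, every collision with $\sigma\in[T/5,4T/5]$ and $F\ge8Z^3u$ ends within time $3D$. The same holds for the sharp wall, whose force is $F$ whenever $r>0$.*

*Proof* Use $H_b(s)+U_{Z^3}(s-b')$. Suppose some interval $(t,t+D)\subset[T/5,T]$ has mass at most $1/(2Z^3)$.

With probability at least $1/(40MZ)$, the event $\mathcal A$ holds and the particle reaches $b'$ during $(t,t+D/2)$. Its speed then stays at least $1/2$ until time $t+D$. At that time the function value is at least $U_{Z^3}(D/4)\ge Z^2\kappa/8$. The truncated expectation is at least $Z\kappa/(320M)\ge2P\kappa$.

So, without detection, every such interval has mass greater than $1/(2Z^3)$.

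Now suppose $r>0$ on $(\sigma,\sigma+3D]$, and put $H=r(\sigma+D)\le uD$. By concavity, $r\ge H/2$ on $[\sigma+D,\sigma+2D]$, and $r'\le H/D$ after $\sigma+D$. For either wall,
$$r(\sigma+3D)\le3H-\frac{D\min\{H/2,F\}}{2Z^3}<0,$$
a contradiction. ∎

### The average effect of a collision

Let $\mathcal F_Z$ be the law with $\Pr(F>v)=(Z^4/v)^c$ for $v\ge Z^4$. Put $p=1-c/2$.

**Lemma 4** *Assume the conclusion of Lemma 3, and fix $0<u\le Z/8$. Let $\sigma$ be uniform on a subinterval of $[T/5,4T/5]$ of length $\delta$, and let $F\sim\mathcal F_Z$ be independent of $\sigma$. Then*
$$\mathbb E\rho^{-2p}\le1+\frac{3D}\delta,\qquad \mathbb E\rho^{-p}\le1+\frac{3D}{2\delta}-\frac1{24}\,\mathbb E\min\{1,(\rho-1)^2\}.$$

*Proof* The function $r/F$ solves (4) with maximal force $1$ and entry speed $a=u/F\le a_0:=u/Z^4$. The law of $(\sigma,a)$ is proportional to $a^{-2p}d\omega$, where $d\omega=a\,da\,d\sigma$.

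At a fixed time $t$ before all entries, the state is $(a(t-\sigma),a)$, whose area element is $d\omega$. The same calculation applies after all exits. Hence the map from $(\sigma,a)$ to the exit time and speed $(\sigma^+,a^+)$ is injective and preserves $\omega$.

Its image lies in a time strip of width $\delta+3D$, and its measure is at most that of the part $\{a^+\le a_0\}$ of this strip. Since $a^{-2p}$ is decreasing,
$$\mathbb E\rho^{-2p}=\frac{\int(a^+)^{-2p}d\omega}{\int a^{-2p}d\omega}\le\frac{\delta+3D}{\delta}.$$

For the second inequality, use
$$2\rho^{-p}=1+\rho^{-2p}-(\rho^{-p}-1)^2,\qquad(\rho^{-p}-1)^2\ge\tfrac1{12}\min\{1,(\rho-1)^2\}.\qquad∎$$

### Collisions cannot all be elastic

Define
$$\Gamma_Z(\sigma)=\int_{Z^5}^{\kappa}\min\{1,(\rho(\sigma,\Phi)-1)^2\}\,\frac{d\Phi}\Phi .$$

**Lemma 5** *Assume the conclusion of Lemma 3 for $Z$, and let $Z\le Z'\le\kappa^{1/100}$. For all $\sigma\in[T/5,4T/5]$ outside a set of measure at most $T/Z$,*
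$$\Gamma_Z(\sigma)\le1/\log\kappa\quad\Longrightarrow\quad\Gamma_{Z'}(\sigma)\ge\tfrac12Z^{-22}.$$

*Proof* Put $\tau=\sqrt\kappa/Z^2$. Apply the weak-type maximal inequality to the counting measure of the atoms. Outside a set of measure $2N\tau\le T/Z$, the $j$-th atom after $\sigma$ lies at distance $\tau_j\ge j\tau$, for every $j$. Fix such a $\sigma$, and put $\Phi_1=\tau/Z$.

For the sharp wall with entry speed $1$ and force $\Phi$,
$$r(\sigma+t)=t-\Phi A(t),\qquad A(t)=\int_{(\sigma,\sigma+t)}(\sigma+t-v)\,dm(v).$$
The duration $t(\Phi)$ solves $\Phi=t/A(t)$. It is continuous, decreasing and piecewise smooth. Except at finitely many $\Phi$, the exit speed $\tilde\rho$ satisfies

$$1+\tilde\rho=\Phi\,m\big((\sigma,\sigma+t(\Phi))\big),\qquad \frac{d\log t}{d\log\Phi}=-\frac1{\tilde\rho}.\tag{5}$$

The sharp and smooth collisions coincide unless $0<\tau_j-\Phi A(\tau_j)<\Phi$ for some $j$. For $\Phi\le\Phi_1$, this requires $A(\tau_j)+1>jZ$. It then confines $\log\Phi$ to an interval of length at most $1/A(\tau_j)\le2/(jZ)$. Summing over $j\le N$, we find that $\rho=\tilde\rho$ on $[Z^5,\Phi_1]$ outside a set of logarithmic measure $o(1)$.

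Suppose $\Gamma_Z(\sigma)\le1/\log\kappa$. By the Cauchy–Schwarz inequality,
$$\int_{Z^5}^{\Phi_1}\min\{1,|\tilde\rho-1|\}\,\frac{d\Phi}\Phi\le2.$$
Since $1/\tilde\rho\ge1-\min\{1,|\tilde\rho-1|\}$, equation (5) and $t(Z^5)\le3D$ give
$$t(\Phi_1/e)\le3e^3DZ^5/\Phi_1\le Z^{10}\tau .$$

So for $\Phi\in[\Phi_1/e,\Phi_1]$, the mass in (5) takes at most $Z^{10}$ values. For each value, the condition $|\tilde\rho-1|\le Z^{-11}$ confines $\log\Phi$ to an interval of length $2Z^{-11}$.

Hence $|\rho-1|>Z^{-11}$ on a subset of $[\Phi_1/e,\Phi_1]$ of logarithmic measure at least $1/2$. This range lies in $[(Z')^5,\kappa]$. ∎

## Growth of speed in a random corridor

### Preliminaries

Let $W$ and $B$ be integers with $W\ge P^{100}$, $B\ge W^{100}$ and $B^{90}\le\kappa^{1/100}$. Put

$$K=B^2,\qquad R=B^6,\qquad Z=R^{15},\qquad D=\kappa/Z,$$
$$w=\kappa/R,\qquad h=\kappa/R^3,\qquad \xi=\kappa/R^{13},\qquad\eta=\xi/(2W).$$

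Here $W$ is the target speed, $K$ the number of collisions, $R$ the largest speed that is tracked, and $w$ the half-width of the corridor.

Call a time $\sigma$ *good* if the mean of $\Gamma_Z$ over $[\sigma,\sigma+\eta]$ is at least $B^{-1/2}$, and *bad* otherwise. Cut $[T/5,3T/5]$ into *blocks* of length $1000Kw$, discarding the remainder. A block is *favourable* if at most a fraction $W^{-3}$ of it is bad.

### The growth property

**Lemma 6** *For each such pair $(W,B)$ there is a finite test that detects the coefficients whenever the conclusion of Lemma 3 holds for $Z$ and the favourable blocks have total length at least $TW^{-1/2}$.*

*Proof* The test has a clock variable $s$, a launcher $q$, a bouncing variable $x$, and recording variables $y_0$ and $y_a$. The index $a=(j,\pm)$ runs over $0\le j\le4R^3$.

Take $b,b'$ as above, and choose the following independently:

- $\gamma_1,\gamma_2$ uniform on $[1,2]$;
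- $s_c$ uniform on $[0,\kappa]$ and $x_c$ uniform on $[-w/4,w/4]$;
- $F$ and all $F_a$ with law $\mathcal F_Z$;
- all $\xi_a$ uniform on $[0,\xi]$;
- *marks* $\chi_a\in\{0,1\}$ with $\Pr(\chi_a=1)=1/K$.

With $\tilde s=s+s_c$ and $\tilde x=x-x_c$, define the affine functions
$$e_{(j,\pm)}=\pm\tilde x+\frac{2jh\tilde s-j^2h^2}{\kappa R^2}-w,\qquad r_a=e_a-\xi_a-\chi_ay_a,$$
$$r_0=\frac{q-(x+y_0)/10}{\gamma_2}-b'.$$
Let $\Psi(X)=\min_Y\{\psi(Y)+\frac12\|X-Y\|^2\}$ be the Moreau envelope of
$$\psi=\max\Big\{0,\ \max_a\frac{F_ar_a}{\|\nabla r_a\|^2}\Big\}.$$
The test is

$$f=\gamma_1^2H_b(s/\gamma_1)+\gamma_2^2H_b(q/\gamma_2)+\sum_yU_1(y-\kappa)+\frac{\gamma_2^2}{1.02}U_F(r_0)+\Psi,\tag{6}$$

where the sum runs over all recording variables.

The polygon $\Pi=\{e_a\le0\text{ for all }a\}$ is the corridor. For $0\le\tilde s\le4\kappa$ its half-width is $(1-o(1))w$, and it contains the segment $x=0$. Its corners lie at $\tilde s=(j+\frac12)h$. The slopes $\theta_a=\partial e_a/\partial s$ lie in $[0,8/R^2]$.

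The first three terms of (6) act on separate variables. Their sum and each of the last two terms have 1-Lipschitz gradients. Also $f(0)\le9\kappa$, and $f=0$ at the point with $s=\gamma_1(b+1)$, $q=\gamma_2(b+1)$ and all other variables zero. So (6) is a test.

**Step 1: recording a large speed.** The last two terms of (6) are nonincreasing in every recording variable. The term $U_1(y-\kappa)$ reduces $y'$ by at most $1/100$ on $(0,T]$. Suppose some recording variable has $y\ge0$ and $y'\ge V\ge W/11$ at a time in $[0,3T/5]$. Then, whatever happens afterwards,

$$f(X(T))\ge\tfrac25T\big(V-\tfrac1{100}\big)-\kappa-1\ge VT/4.\tag{7}$$

**Step 2: the launch.** Condition on $\mathcal A$. Until $s_0$ reaches $b'$, we have $s=\gamma_1s_0$, $q=\gamma_2s_0$, and the other variables vanish. Then $r_0$ performs the collision (4) with entry speed $v_0$.

Require that this collision starts in the first quarter of a favourable block and has $\rho\ge1/2$. By Lemma 4 and Markov's inequality, the total probability of these requirements is

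$$\gtrsim\frac1M\cdot\frac{TW^{-1/2}}\kappa.\tag{8}$$

Fix such $(b,b',F)$. The rest of the proof shows that the conditional expectation of $\min\{f(X(T)),\kappa^2\}$ is $\gtrsim WT$.

In (4), the derivative $r_0'$ falls by $\Delta=(1+\rho)v_0$ in total. While its fall is at most $W$, we have $x=O(WD)=o(w)$, so the corridor does not act. If $\Delta>W$, then $y_0'$ reaches $W/10.2$, and (7) finishes the argument.

So assume $\Delta\le W$. After the collision,
$$x'=y_0'=u_1:=\gamma_2\Delta/10.2\in[0.14,W].$$

Since $\Delta\ge1.5v_0$, the quantity $q-y_0/10$ then decreases at speed at least $3u_1$. This allows for a later impulse of at most $\gamma_2/100$ from $H_b$. By the time $x$ first reaches $\partial\Pi$, that quantity has fallen by at least $1.5w$. Hence $r_0$ stays negative as long as $|x|\le2w$. Also $y_0<\kappa$ throughout the part of the motion tracked below.

**Step 3: motion in the corridor.** First consider the *reference motion*, in which all marks are zero. Let $\sigma_i$ be the time of its $i$-th arrival at $\partial\Pi$ from inside, and let $u_i=|x'|$ at that time.

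Call arrival $i$ *live* if:

- $i\le K$ and all earlier arrivals were live;
- $1/100\le u_i\le R$;
- $\tilde s$ is at distance at least $h/R^4$ from every corner.

We check inductively that $v=s'$ stays in $[1/2,3]$. At a live arrival on face $a$, the function $r_a$ reaches zero at time $\sigma_i+\xi_a/(u_i+\theta_av)$, with speed $u_i+\theta_av$. It then follows (4) with force $F_a$, until the collision ends or $r_a'$ has fallen by more than $3R$.

To see this, note that until then the elapsed time is $O(\xi)$ and $e_a=O(\xi+RD)=O(\xi)$. So $\tilde s$ stays at distance at least $h/(2R^4)$ from the corners. Every other $e_{a'}$ is therefore at most $e_a-\kappa/R^{12}$. These other functions are negative both at the current point and at its proximal point for face $a$ alone. Consequently
$$\nabla\Psi=U_{F_a}'(r_a)\,\nabla r_a/\|\nabla r_a\|^2,$$
which gives (4). The same argument, with the same solution $r_a$, applies if face $a$ is marked.

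Let $\rho_i$ be the speed ratio of this solution of (4), and put $\Delta_i=(1+\rho_i)(u_i+\theta_av)$. Define

$$u_{i+1}=\frac{\Delta_i}{1+\theta_a^2}-u_i\ge\rho_iu_i.\tag{9}$$

The inequality holds because $v\ge\theta_au_i$.

Suppose $1/100\le u_{i+1}\le R$. Then $\Delta_i\le3R$, so $u_{i+1}$ is the true outgoing speed. The clock speed changes by $O(1/R)$, and $K/R=o(1)$, which closes the induction.

The next arrival is on the opposite side, after a time between $w/R$ and $300w$. So all live collisions occur within the block. They also use distinct faces, because the clock advances by more than $h$ between arrivals.

**Step 4: counting arrivals.** For this step, condition on all $\xi_a$ and $F_a$. Consider the state $(\tilde s,s',\tilde x,x')$ at time $3D$ after the launch begins. The variables $s_c,\gamma_1,x_c,\gamma_2$ give it a density $O(1/(\kappa w))$.

The flow of (2) for the unmarked potential $\Psi$ preserves volume. In these coordinates it does not depend on those four variables. So the same density bound holds at all later times.

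The volume element of states crossing a face is $(u+\theta_av)\,du\,dv\,d\tilde s\,d\sigma$. Consider arrivals whose predecessors are live and which satisfy $1/100\le u_i\le V\le R$, $\sigma_i\in I$ and $\tilde s\in\Sigma$, for measurable sets $I$ and $\Sigma$. For $V\ge1$, their expected number is

$$O\big(|I|\,|\Sigma|\,V^2/(\kappa w)\big).\tag{10}$$

Apply (10) twice.

- Let $I$ be the block, $\Sigma$ the corner neighbourhoods and $V=R$. The probability that a corner ends the live sequence is $O(K/R^2)=o(1)$.
- Let $I$ be the bad part of the block, $\Sigma=[0,4\kappa]$ and $V=W$. The expected number is $O(K/W)$. So with probability $1-o(1)$, at most $K/4$ live arrivals have both $u_i\le W$ and a bad time.

**Step 5: growth.** Now condition instead on $s_c,\gamma_1,x_c,\gamma_2$ and the data of the faces already visited. At a live arrival, the pair $(\xi_a,F_a)$ is independent of this information. The entry time is uniform on $[\sigma_i,\sigma_i+\delta]$, where
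$$\delta=\frac{\xi}{u_i+\theta_av}\in\Big[\frac\xi{2R},\,100\xi\Big].$$
Lemma 4 gives $\mathbb E\rho_i^{-p}\le1+3/R$.

Call a live arrival *productive* if $\sigma_i$ is good and $u_i\le W$. In that case $\eta\le\delta\le200W\eta$. Moreover, the logarithm of $\Phi=F_a/(u_i+\theta_av)$ has density at least $c/P$ on $[\log Z^5,\log\kappa]$. Lemma 4 then gives
$$\mathbb E\rho_i^{-p}\le1+\frac3R-\frac{c\,B^{-1/2}}{4800\,PW}\le e^{-1/B}.$$

Let $n_i$ count the productive arrivals before arrival $i$. By (9),
$$u_i^{-p}\,e^{n_i/B}\,(1+3/R)^{-(i-1)},$$
stopped at the first index that is not live, is a nonnegative supermartingale. With probability at least $0.9$, it never exceeds ten times its initial value. On that event, up to and including the stopping index,

$$u_i\ge\tfrac1{12}u_1e^{n_i/B}>\tfrac1{100}.\tag{11}$$

With probability at least $0.8$, both (11) and the two conclusions of Step 4 hold. There are then two cases.

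- Some live arrival has $u_{i+1}>R$, and so $\Delta_i>R$.
- All $K$ arrivals are live and $u_{K+1}\le R$. By (11), fewer than $K/4$ are productive. So at least $K/2$ have $u_i>W$, and hence $\Delta_i>W$.

Since $R\ge KW$, both cases give

$$\sum_{i\text{ live},\ \Delta_i>W}\min\{\Delta_i,R\}\ge KW/2.\tag{12}$$

**Step 6: restoring the marks.** The marks are independent of the reference motion. The true motion agrees with it until the first live arrival at a marked face. Given the reference motion, each live arrival is the first marked one with probability at least $1/(eK)$.

At such a face, $y_a'$ equals the fall of $r_a'$ divided by $2+\theta_a^2$. By Step 3, it reaches at least $\min\{\Delta_i,R\}/3$.

Now (7), (12) and $RT\le\kappa^2$ show that the conditional expectation of $\min\{f(X(T)),\kappa^2\}$ is $\gtrsim WT$. Multiplying by (8),
$$\mathbb E\min\{f(X(T)),\kappa^2\}\gtrsim\frac{W^{1/2}T^2}{M\kappa}\gtrsim P^{41}\kappa .$$
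Lemma 1(b) completes the proof. ∎

## Lower bounds for every line search

### A dichotomy

From now on, zero coefficients are allowed. Let $Q_k(z)$ be the $k$-th iterate of (1) on $zx^2/2$, started at $1$. Put $S_k=-Q_k'(0)$. This sequence is nondecreasing, and $S_k=S(t_k)$ for positive coefficients and $k\le N+1$.

**Lemma 7** *For every large integer $P$ there is a convex function $f_P$ on a Euclidean space, with 3-Lipschitz gradient and $f_P(0)\le54\kappa$, whose minimum $0$ is attained at a point of norm at most $10\kappa$. Every run of (1) on $f_P$ from $x_1=0$ with $\alpha_k,\beta_k\ge0$ satisfies one of the following:*

(i) *$f_P(x_k)\ge\kappa$ for all $k\le N+1$;*

(ii) *$f_P(x_k)\ge P\kappa$ for some $k\le N+1$ with $S_{k+1}\ge\kappa/2$.*

*Proof* Use two levels of parameters:
$$W_1=P^{100},\quad B_1=W_1^{100},\quad Z_1=B_1^{90};\qquad W_2=W_1^{10},\quad B_2=Z_1^{100},\quad Z_2=B_2^{90}.$$
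Then $Z_2=\kappa^{0.0081}$, so both levels are admissible.

Take six tests: the function $H_{2\kappa}$, the test of Lemma 2, and the tests of Lemmas 3 and 6 at both levels. Convert each to a single function by Lemma 1(a), and let $f_P$ be their sum on separate variables.

The alternative "(i) or (ii)" is a closed condition on finitely many coefficients, so we may assume they are positive. If they are not fast, the term $H_{2\kappa}$ gives (i). If some test detects them, convexity of $f_P$ on the segment containing $X(t)$ gives (ii).

It remains to show that fast coefficients are always detected. Suppose not. Then Assumption H holds, the conclusion of Lemma 3 holds at both levels, and the hypothesis on favourable blocks in Lemma 6 fails at both levels.

At level 1, the unfavourable blocks have total length at least $T/3$. So the bad times have measure at least $T/(3W_1^3)$. Choose disjoint intervals $[\sigma,\sigma+\eta_1)$ with bad left endpoints whose union $E$ satisfies
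$$|E|\ge T/(6W_1^3).$$

The mean of $\Gamma_{Z_1}$ on $E$ is less than $W_1^{-50}$. By Markov's inequality and Lemma 5, we have $\Gamma_{Z_2}\ge\frac12Z_1^{-22}$ on $E$, outside a subset of measure at most $W_1^{-49}|E|$.

If $[\sigma,\sigma+\eta_2]\subset E$ and $\sigma$ is bad at level 2, at least half of that interval lies in this exceptional subset. By Fubini's theorem, and allowing for the ends of the intervals, the level-2 bad times in $E$ have measure at most $3W_1^{-49}|E|$.

Level-2 blocks have length $o(\eta_1)$, so those contained in $E$ cover $(1-o(1))|E|$. The unfavourable ones among them cover at most $3W_2^3W_1^{-49}|E|=o(|E|)$. The favourable ones therefore have total length at least
$$|E|/2\ge TW_2^{-1/2}.$$
This contradicts the failure at level 2. ∎

### Methods that stay in the level set

**Theorem 8** *Let $\varepsilon=10^{-13}$ and $L>0$. For every sufficiently large $N$ there are a dimension $n$, a convex function $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient, a minimizer $x^*$ and a point $x_1\ne x^*$ with the following property. If $\alpha_k,\beta_k\ge0$ and the iterates of (1) satisfy $f(x_k)\le f(x_1)$ for all $k\le N+1$, then*
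$$\min_{k\le N+1}f(x_k)-f^*\ge\frac{L\|x_1-x^*\|^2}{N^{2-\varepsilon}}.$$

*Proof* Multiplying $f$ by a positive constant only rescales the step sizes, so take $L=3$. Choose the least $P$ with $P\sqrt\kappa\ge N$, and let $f=f_P$ and $x_1=0$. Then $\kappa=O(N^{2/(1+2c)})$.

Case (ii) of Lemma 7 leaves the initial level set when $P>54$. If necessary, extend the run by zero steps to length $P\sqrt\kappa$. Then (i) holds, and
$$\frac{f(x_k)-f^*}{L\|x_1-x^*\|^2}\ge\frac1{300\kappa}\ge N^{-2+\varepsilon}.\qquad∎$$

### Arbitrary step sizes

**Theorem 9** *Let $\varepsilon=10^{-13}$. There are a convex function $f$ on a separable Hilbert space, with Lipschitz gradient and a minimizer, and a point $x_1$, such that every run of (1) with $\alpha_k,\beta_k\ge0$ satisfies*
$$\limsup_{k\to\infty}\ k^{2-\varepsilon}\big(f(x_k)-f^*\big)=\infty .$$

*Proof* Let $P_j=2^j$ and $\kappa_j=P_j^{1/c}$, for $j$ beyond a large $j_0$. On the Hilbert sum of $L^2(0,1)$ and the domains of the functions $f_{P_j}$, define
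$$f=\frac12\int_0^1z\big(\phi(z)-z^{\varepsilon/4-1/2}\big)^2dz+\sum_{j\ge j_0}\frac{f_{P_j}(j\kappa_jX_j)}{(j\kappa_j)^2}.$$
This function is convex and has a 3-Lipschitz gradient. It attains its minimum $0$, since the $j$-th summand has a minimizer of norm at most $10/j$. Take $x_1=0$. Each $j\kappa_jX_j$ follows the run on $f_{P_j}$.

Suppose $f(x_k)=O(k^{-2+\varepsilon})$ for some coefficients. Constants below may depend on this run. The first term gives
$$\int_0^1z^{\varepsilon/2}Q_k(z)^2dz=O(k^{-2+\varepsilon}).$$

By (3), at least half of $\int_0^1Q_k^2$ comes from $z\ge1/(2k^2)$. Hence $\int_0^1Q_k^2=O(k^{-2+2\varepsilon})$, and (3) gives $\max_{[0,1]}|Q_k|=O(k^\varepsilon)$. Markov's polynomial inequality now yields

$$S_k\le2k^2\max_{[0,1]}|Q_k|=O(k^{2+\varepsilon}).\tag{13}$$

Apply Lemma 7 with $P=P_j$ and $\kappa=\kappa_j$. Case (i) would give
$$\frac1{j^2\kappa}=O\big((P\sqrt\kappa)^{-2+\varepsilon}\big)=O(\kappa^{-1-c}).$$
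In case (ii), (13) forces $k\gtrsim\kappa^{1/(2+\varepsilon)}$, so
$$\frac{\kappa^{-1+c}}{j^2}=O(k^{-2+\varepsilon})=O(\kappa^{-1+\varepsilon}).$$
Both are false for large $j$, because $c>\varepsilon$. ∎

## Conclusion

On smooth convex functions, the recursion (1) with $\alpha_k,\beta_k\ge0$ misses the optimal rate by a power of $k$. No choice of hybrid weights, restart test or line search within this class removes the loss. The result covers FR, DY with Wolfe steps, the truncated PRP and HS methods, both hybrids of Xu and Kong, and adaptive heavy-ball methods with nonnegative momentum.

The exponent $10^{-13}$ is not optimized, and the true exponent is not determined. The proof does not cover negative $\beta_k$, strongly convex functions or a fixed dimension. It also does not exclude a method that is fast only at a prescribed final iteration and leaves the initial level set before then.
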